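# The Trade-off between Redundancy and Neighborhood Size in Lossless Search Spaces for Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted acyclic partially directed graphs (RPDAGs) of Acid and de Campos merge equivalent network structures into single search configurations. The resulting space is *lossless*: every arc addition or deletion available to one of the merged DAGs remains available. Each RPDAG on $n$ nodes has $O(n^2)$ neighbors, but one equivalence class may be represented $n!/2$ times.

We determine how far this redundancy can be reduced in a lossless space. For every equivalence class, the optimal redundancy is the value of an assignment problem on the standard imset of the class, with weights given by an extremal function of set systems. This formula is exact up to a factor polynomial in $n$ in the neighborhood size. For every $D\ge n$, we construct an explicit lossless space with $O(n^5D^2\log^2D)$ efficiently listable neighbors per configuration. On every class, it is at most as redundant as any lossless space with $D$ neighbors. With $Kn^2$ neighbors, the optimal worst-case redundancy over classes with at most $k$ parents per node is $(\Theta(1+k/\log 4K))^n$, provided that $k+1$ is a proper divisor of $n$. A hierarchy of partially directed graphs attains this bound.

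## 1. Introduction

A score+search algorithm for learning Bayesian networks must decide what to do with equivalent directed acyclic graphs (DAGs). If it keeps them apart, it has small neighborhoods but many copies of the same model. If it merges each equivalence class and keeps the moves of all its members, it obtains the inclusion boundary neighborhood (Kocka & Castelo, 2001; Auvray & Wehenkel, 2002; Chickering, 2002b), which can be exponentially large. One remedy is to discard moves (Chickering, 2002a; Chickering & Meek, 2015).

Acid and de Campos (2003) proposed another remedy, which is to merge only some of the equivalent DAGs. Their RPDAGs keep all additions and deletions within a quadratic neighborhood. They observed that an undirected clique on $m$ nodes then has $m!/2$ representations, and suggested that the balance between cheap moves and repeated representations may depend on sparseness. Counts of DAGs and classes (Gillispie & Perlman, 2001; Schmid & Sly, 2022) describe what complete merging saves on average. They do not say what can be saved on a given class with a given number of neighbors.

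We study this question for arbitrary lossless spaces, whether or not their configurations are graphs. There are three main results.

- We give a formula for the optimal redundancy of each class (Theorem 3). Its upper and lower bounds agree exactly in the number of configurations, and differ by a factor polynomial in $n$ in the neighborhood size.
- We define an explicit space that is at most as redundant as every competitor, on all classes at once. The price is squaring the neighborhood size, up to logarithmic factors and factors polynomial in $n$ (Theorem 5).
- We define *tiered PDAGs*, which achieve the optimal worst-case redundancy for $Kn^2$ neighbors up to a constant factor per node (Theorems 4 and 6).

In particular, polynomial neighborhoods can reduce the figure $n!/2$ by a factor of at most $(O(\log n))^n$. A redundancy of $n^{\Omega(n)}$ remains even if each DAG keeps only a constant fraction of its moves.

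Section 2 formalizes the problem, and Section 3 describes equivalence classes in terms of bipartite matchings. Section 4 proves the formula and the lower bounds. Sections 5 and 6 contain the two constructions and a comparison with earlier work. Section 7 concludes.

## 2. Search Spaces and Equivalence Classes of DAGs

All graphs have a node set $\mathcal U$ of size $n\ge2$, and logarithms are binary. The parent set of $y$ in $H$ is $Pa_H(y)$, and its *family* is $Fa_H(y)=Pa_H(y)\cup\{y\}$. Two DAGs are *equivalent* if they have the same skeleton and v-structures. An arc $x\to y$ is *covered* if $Pa_H(y)=Fa_H(x)$. Reversing such an arc exchanges the numbers of parents of $x$ and $y$.

**Theorem 1 (Chickering, 1995)** *Reversing a covered arc of a DAG gives an equivalent DAG. Any two equivalent DAGs are joined by a sequence of covered arc reversals in which no edge is reversed twice.*

We call such a sequence *direct*.

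For $A\subseteq\mathcal U$, let $\delta_A$ be the function on subsets of $\mathcal U$ that equals 1 at $A$ and 0 elsewhere. For any directed graph $H$ without loops, put

$$u_H=\sum_{y\in\mathcal U}\bigl(\delta_{Fa_H(y)}-\delta_{Pa_H(y)}\bigr).$$

When $H$ is a DAG, $\delta_{\mathcal U}-\delta_\emptyset-u_H$ is its *standard imset*.

**Theorem 2 (Studený, 2005)** *Two DAGs $H$ and $H'$ are equivalent if and only if $u_H=u_{H'}$.*

The function $u_H$ also detects cycles.

**Proposition 1** *Let $J$ be a directed graph without loops. If $u_J=u_H$ for a DAG $H$, then $J$ is a DAG equivalent to $H$.*

**Proof:** For every nonempty $W\subseteq\mathcal U$,

$$\sum_{A:\,A\cap W\ne\emptyset}u_J(A)=|\{y\in W: Pa_J(y)\cap W=\emptyset\}|.$$

The same identity for $H$ shows that this number is positive. It would be zero if $W$ were the node set of a directed cycle of $J$. Hence $J$ is acyclic, and Theorem 2 applies. □

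A *local pair* of a DAG $H$ is a pair $(y,P)$ with $P=Pa_H(y)$. It is the argument of one local score. A *move* of $H$ is a triple $(x,y,P)$, where $(y,P)$ is a local pair and $x\ne y$. The move deletes $x\to y$ if $x\in P$ and adds it otherwise. Only triples whose result is acyclic count as moves.

**Definition 1 (lossless search space)** *A configuration is a nonempty set of mutually equivalent DAGs. A search space is a collection of configurations covering all DAGs, each with a list of neighboring configurations. It is lossless if every move of every member of a configuration leads to the equivalence class of one of the neighbors of that configuration. The redundancy of a class is the number of configurations contained in it.*

Configurations may overlap in our lower bounds. Our constructions are all partitions.

**Definition 2 (width)** *The width of a configuration is the number of distinct local pairs of its members. For $N\ge n$, $\rho_N(E)$ is the least number of configurations of width at most $N$ that cover the class $E$.*

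Width and neighborhood size determine each other up to a factor $O(n)$.

**Proposition 2** *Let $E$ be an equivalence class.*

*(a) Two members of $E$ that share a local pair $(y,P)$ have the same moves $(x,y,P)$, and each such move takes both to the same class.*

*(b) At most two distinct moves of members of $E$ lead to any given class.*

*(c) For a configuration of width $w$, at most $(n-1)w$ neighbors suffice for losslessness. In a lossless space, a configuration with $D$ neighbors has width at most $2D+n$.*

**Proof:** Put $Q=P\setminus\{x\}$. The operation $(x,y,P)$ changes $u_H$ by

$$\pm\bigl(\delta_{Q\cup\{x,y\}}-\delta_{Q\cup\{x\}}-\delta_{Q\cup\{y\}}+\delta_Q\bigr),$$

with the plus sign for an addition. Proposition 1 gives (a). The change determines the sign, $Q$ and $\{x,y\}$, which gives (b).

The first claim of (c) follows from (a). For the second, at most $n$ local pairs have $P=\emptyset$. Each of the others supplies a deletion, and by (b) there are at most $2D$ deletions. □

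An RPDAG $G$ represents the DAGs with a given skeleton and given head-to-head patterns $x\to y\leftarrow z$, where $x$ and $z$ may be adjacent. Its links (undirected edges) form a forest. A node that has parents in $G$ has exactly those parents in each extension. Any other node has at most one parent, reached through a link (Acid & de Campos, 2003, Proposition 5). The width of an RPDAG is therefore less than $3n$.

The five RPDAG operators carry out the moves of the extensions. The deletions are $D\_arc$ and $D\_link$. An addition $(x,y,\{z\})$, where $y$—$z$ is a link, is $A\_hh(x,y,z)$. The other additions are $A\_arc$ and $A\_link$. Thus the RPDAG space is lossless, with the cycle tests understood as tests on the graph after the insertion.

## 3. Equivalence Classes as Matchings

Fix a class $E$, and let $u$ be the common value of $u_H$ for $H\in E$. Distinct nodes of a DAG have distinct families, so $u\le1$. We call the sets $C_1,\dots,C_r$ with $u(C_i)=1$ the *tops* of $E$. In each member of $E$, they are the families that are not parent sets.

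The *bottoms* $S_1,\dots,S_r$ are the sets with $u(S)<0$, each listed $-u(S)$ times. Both lists have the same length $r\le n$, because the values of $u$ sum to zero.

**Definition 3 (matching)** *A cell is a pair $(S,C)$ of a bottom and a top with $S\subset C$. Its bucket is $C\setminus S$. A matching is a permutation $\mu$ of $\{1,\dots,r\}$ such that every $(S_{\mu(i)},C_i)$ is a cell. We write $B_i=C_i\setminus S_{\mu(i)}$ and $b_i=|B_i|$.*

There are at most $n^2$ cells. A *representation* is a matching together with a linear order of each of its buckets. It assigns to each $y\in B_i$ the parent set

$$S_{\mu(i)}\cup\{x\in B_i: x\text{ precedes }y\}.\tag{1}$$

For example, the class of $x\to y\to z$ has tops $\{x,y\},\{y,z\}$ and bottoms $\emptyset,\{y\}$. One matching has buckets $\{x,y\},\{z\}$, and the other has buckets $\{x\},\{y,z\}$. The four representations give the three DAGs of the class, with $x\leftarrow y\to z$ appearing twice.

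The *height* $h_H(y)$ is the number of arcs in a longest directed path of covered arcs starting at $y$.

**Proposition 3**

*(a) The buckets of a matching $\mu$ partition $\mathcal U$. Its representations define $\prod_i b_i!$ distinct DAGs, all in $E$. We denote this set by $E_\mu$.*

*(b) Every $H\in E$ has a representation in which the height of each node is the number of nodes that follow it in its bucket.*

*(c) There are at most $2^{n-1}$ distinct sets $E_\mu$.*

**Proof:** (a) For each node $y$, the definition of $u$ gives $\sum_{A\ni y}u(A)=1$. Since $u=\sum_i(\delta_{C_i}-\delta_{S_{\mu(i)}})$, this sum also counts the buckets containing $y$. So (1) defines a directed graph $J$ without loops. The sum defining $u_J$ telescopes within each bucket and gives $u_J=u$. By Proposition 1, $J\in E$. Different orders give different parent sets.

(b) For each $x$ of positive height, select a covered arc $x\to y$ with $h_H(y)=h_H(x)-1$. At most one covered arc enters any node, since families are distinct. The selected arcs therefore divide $\mathcal U$ into disjoint paths, possibly of one node each. These end at the nodes of height zero, whose families are the tops.

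Telescoping along the paths shows that the parent sets of their first nodes are the bottoms, with the correct multiplicities. The paths are the required ordered buckets.

(c) Take $H\in E_\mu$, and renumber the tops so that the first nodes of $B_1,\dots,B_r$ appear in a topological order of $H$. Then $C_1\cup\dots\cup C_i=B_1\cup\dots\cup B_i$ for every $i$.

Suppose that another matching has buckets $B_i'\subseteq C_i$ with $|B'_i|=b_i$. The union $B'_1\cup\dots\cup B'_i$ is contained in $B_1\cup\dots\cup B_i$ and has the same size. Hence $B_i'=B_i$ for all $i$. The bucket sizes thus determine $E_\mu$, and they form one of the $2^{n-1}$ compositions of $n$. □

## 4. The Optimal Redundancy of an Equivalence Class

### 4.1 An Assignment Formula

For $N\ge b$, let $\chi_N(b)$ be the largest number of linear orders of a $b$-element set that together have at most $N$ nonempty initial segments. This is the extremal function introduced by Johnson, Leader and Russell (2015). Define

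$$\varphi_N(b)=\frac{b!}{\chi_N(b)}\ge1,\qquad \Phi_N(E)=\max_\mu\prod_{i=1}^r\varphi_N(b_i).$$

Given the numbers $\varphi_N(1),\dots,\varphi_N(n)$, which do not depend on $E$, computing $\log\Phi_N(E)$ is a maximum-weight assignment problem.

**Theorem 3** *For every equivalence class $E$ and every $N\ge n$,*

$$\rho_{6n^7N}(E)\le\Phi_N(E)\le\rho_N(E).$$

Covering each $E_\mu$ separately would lose the number of matchings, which can be exponential. The next proposition avoids this loss by never recording which of the inexpensive cells a matching uses.

Suppose that, for each cell $c$, the orders of its bucket are partitioned into $\gamma_c$ groups. Call $c$ *divided* if $\gamma_c>1$. The *label* of a representation lists the divided cells that it uses and, for each of them, the group containing the chosen order.

**Proposition 4** *Suppose that $\gamma_c\le\varphi_N(b)/(3n^2)$ for every divided cell $c$, where $b$ is the size of its bucket. Then there are at most $\Phi_N(E)$ labels.*

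**Proof:** Put $M=3n^2$. Let $T$ be the set of divided cells used by some matching. Since $\varphi_N\ge1$, the number of labels with this set of cells is at most

$$\prod_{c\in T}\gamma_c\le M^{-|T|}\Phi_N(E).$$

Summing over $T\ne\emptyset$ bounds the number of nonempty labels by

$$\bigl((1+1/M)^{n^2}-1\bigr)\Phi_N(E)\le(e^{1/3}-1)\Phi_N(E)<\Phi_N(E)/2.$$

If a nonempty label exists, then $\Phi_N(E)\ge M\ge2$, which leaves room for the empty label. Otherwise there is only one label, and $\Phi_N(E)\ge1$. □

**Proof of Theorem 3:**

• *Lower bound.* Fix a matching $\mu$ and a configuration $X$ of width at most $N$. Consider the orders of $B_i$ that occur in $X\cap E_\mu$. By (1), distinct nonempty initial segments of these orders give distinct local pairs of $X$. There are therefore at most $\chi_N(b_i)$ such orders, and

$$|X\cap E_\mu|\le\prod_i\chi_N(b_i).$$

Covering $E_\mu$ requires at least $\prod_i\varphi_N(b_i)$ configurations.

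• *Upper bound.* Consider a cell $c$ with bucket size $b$, and write $\varphi=\varphi_N(b)$. Take an extremal set of $\chi_N(b)$ orders of the bucket, and make $\lfloor n^2\varphi\rfloor$ copies by independent uniform relabelings. A fixed order belongs to each copy with probability $1/\varphi$. The expected number of orders in no copy is at most $n!\,e^{-(n^2-1)}<1$. Hence some choice of copies covers all the orders.

Put $\gamma_c=\max(1,\lfloor\varphi/(3n^2)\rfloor)$, so that $\gamma_c\ge\varphi/(6n^2)$. Distribute the copies among $\gamma_c$ groups, with at most $6n^4$ copies in each. Assign each order to one group that contains it. A copy has at most $N$ nonempty initial segments and so produces at most $nN$ local pairs. Each group therefore produces at most $6n^5N$ local pairs.

Choose one representation for each $H\in E$, and partition $E$ according to the labels. By Proposition 4, there are at most $\Phi_N(E)$ parts. Within one part, at most one group occurs for each of the at most $n^2$ cells. The width of the part is thus at most $6n^7N$. □

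### 4.2 Explicit Lower Bounds

The following estimate also takes into account that the buckets must share the available width.

**Proposition 5** *Fix a matching, select some of its buckets with total size $m\ge1$, and fix orders for the remaining buckets. For every integer $\ell\ge1$, a configuration of width at most $N$ contains at most $\ell^m(N/m)^{m/\ell}$ of the DAGs obtained by ordering the selected buckets.*

**Proof:** For a selected bucket $B_i$ and $1\le j\le b_i$, let $a_{ij}$ count the initial segments of size $j$ occurring among those DAGs that lie in the configuration. These $m$ numbers sum to at most $N$.

Fix a residue $s$ modulo $\ell$. Once the segments with $j\equiv s$ are known, each position has at most $\ell$ possible occupants. The number of DAGs is therefore at most $\ell^m\prod_{i}\prod_{j\equiv s}a_{ij}$. The geometric mean of these $\ell$ bounds is $\ell^m(\prod_{i,j}a_{ij})^{1/\ell}$. The arithmetic-geometric mean inequality completes the proof. □

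For $b$ dividing $n$, let $E^b$ be the class of a disjoint union of $n/b$ complete DAGs on $b$ nodes. Its members have at most $b-1$ parents per node. Its buckets are the cliques, and $|E^b|=(b!)^{n/b}\ge(b/e)^n$.

**Theorem 4** *Let $K\ge1$, and let $b$ divide $n$.*

*(a) In a lossless space with at most $D$ neighbors per configuration, the class of complete DAGs has redundancy at least $n!/(2\lceil\log(2D+n)\rceil)^n$.*

*(b) If $b<n$, then in a lossless space with at most $Kn^2$ neighbors per configuration, $E^b$ has redundancy at least $\bigl(b/(2e\lceil\log4K\rceil)\bigr)^n$.*

*(c) Let $0<\varepsilon\le1$. Suppose that each configuration $X\subseteq E^b$ has at most $Kn^2$ neighbors, and that at least $\varepsilon n^2$ moves of each member of $X$ lead to the classes of these neighbors. Then $E^b$ has redundancy at least*

$$237^{-n}\bigl(b/\lceil\log(4K/\varepsilon)\rceil\bigr)^{\varepsilon n/2}.$$

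**Proof:** (a) By Proposition 2(c), we can apply Proposition 5 with $m=n$, $N=2D+n$ and $\ell=\lceil\log N\rceil$. Each configuration has at most $(2\ell)^n$ members.

(b) Each local pair allows $n-b\ge n/2$ additions of an arc from another clique. By Proposition 2(b), the width is at most $4Kn$. With $\ell=\lceil\log4K\rceil$, Proposition 5 again bounds the size of a configuration by $(2\ell)^n$.

(c) Put $L=4K/\varepsilon$ and $\ell=\lceil\log L\rceil$. We may assume that $\ell\le b$, since the claim is otherwise trivial. Call a local pair of $X$ *served* if at least $\varepsilon n/2$ of its moves lead to classes of neighbors. By Proposition 2(b), at most $Ln$ pairs are served. Each member of $X$ has at least $\varepsilon n/2$ served pairs, since otherwise it would keep fewer than $\varepsilon n^2$ moves.

Each local pair belongs to one *position*, that is, a clique and a rank within it. Let $a_p$ be the number of served pairs at position $p$. We count the members of $X$ whose served pairs occupy a given set $T$ of positions.

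Divide each clique into $\lceil b/\ell\rceil$ windows of at most $\ell$ consecutive positions. In each window that meets $T$, mark the first and last positions of $T$. At most $4n/\ell$ positions are marked. Since $a_p\le Le^{a_p/L}$, the local pairs at the marked positions can be chosen in at most $L^{4n/\ell}e^n\le(16e)^n$ ways.

After this choice, a position in $T$ has at most $\ell$ possible occupants, and any other position has at most $b$. Summing over $T$ gives

$$|X|\le(32e)^n\,b^n(\ell/b)^{\varepsilon n/2}.$$

The claim follows from $|E^b|\ge(b/e)^n$ and $32e^2<237$. □

## 5. An Explicit Search Space

The upper bound in Theorem 3 uses unknown extremal sets and random choices. We now replace them by a rule that can be applied to any DAG in polynomial time.

**Definition 4 (signature space)** *For an integer $t\ge1$, the signature of a DAG $H$ is*

$$\sigma_t(H)=\{Fa_H(y): h_H(y)\text{ is a positive multiple of }t\}.$$

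*Two DAGs belong to the same configuration of $\mathcal S_t$ if they are equivalent and have the same signature.*

A configuration is identified by the pair $(u_H,\sigma_t(H))$. For example, let $H$ be the complete DAG with order $x_1,\dots,x_7$, and let $t=3$. Its signature consists of $\{x_1\}$ and $\{x_1,\dots,x_4\}$. Its configuration contains the 36 DAGs obtained by permuting $x_2,x_3,x_4$ and permuting $x_5,x_6,x_7$.

**Theorem 5**

*(a) The space $\mathcal S_t$ has a lossless neighborhood with at most $n^3t2^{t-1}$ neighbors per configuration, which can be listed in time $2^tn^{O(1)}$. For a decomposable, score equivalent function, the score change to each neighbor is a difference of two local scores.*

*(b) If $N\ge n$ and $\binom{t}{\lfloor t/2\rfloor}\ge3n^2N^2$, then every class $E$ has redundancy at most $\Phi_N(E)$ in $\mathcal S_t$.*

*(c) For every $D\ge n$, there is a $t$ such that $\mathcal S_t$ has $O(n^5D^2\log^2D)$ neighbors per configuration and, on every class, is at most as redundant as any lossless space with at most $D$ neighbors per configuration.*

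**Proof:** Represent each DAG as in Proposition 3(b). For a cell $(S,C)$ of the representation, write the bucket size as $b=qt+s$ with $1\le s\le t$. This bucket contributes to the signature exactly the $q$ sets $S\cup I$, where $I$ is its initial segment of size $s+jt$ and $0\le j<q$.

(a) These sets cut each bucket into pieces of at most $t$ nodes. Hence every local pair $(y,P)$ of a configuration with signature $\sigma$ satisfies

$$A\subseteq P\subset P\cup\{y\}\subseteq A',\qquad |A'\setminus A|\le t,$$

where $A$ is a bottom or belongs to $\sigma$, and $A'$ is a top or belongs to $\sigma$. Call every pair with this property a *candidate*. The tops and the members of $\sigma$ are families of distinct nodes, so $r+|\sigma|\le n$. There are therefore at most $n^2t2^{t-1}$ candidates.

By Proposition 3, a candidate occurs in some member of the class if and only if some matching uses a cell $(S,C)$ with $S\subseteq P$ and $P\cup\{y\}\subseteq C$. Bipartite matching decides this in polynomial time. When such a matching exists, ordering that bucket with $P\setminus S$ first and $y$ next gives a DAG with the local pair $(y,P)$.

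Apply every move $(x,y,P)$ of this DAG, and list the configurations of the results. By Proposition 2(a), the resulting neighborhood is lossless. Each move changes only the local score of $y$.

(b) Group the orders of each bucket according to their initial segments of sizes $s+jt$, $0\le j<q$. A cell with $b\le t$ is not divided. A cell with $b>t$ has $q\ge1$ and

$$\gamma_c=\frac{b!}{s!\,(t!)^q}.$$

To bound $\chi_N(b)$, first choose the $2q$ initial segments of sizes $s+jt$ and $s+jt+\lfloor t/2\rfloor$, and then order the gaps. This gives

$$\chi_N(b)\le N^{2q}\,s!\,\bigl(\lfloor t/2\rfloor!\,\lceil t/2\rceil!\bigr)^q.$$

Consequently,

$$\varphi_N(b)\ge\gamma_c\left(\binom{t}{\lfloor t/2\rfloor}N^{-2}\right)^q\ge3n^2\gamma_c.$$

By Proposition 4, there are at most $\Phi_N(E)$ labels. The label of the chosen representation determines the signature, so there are at most $\Phi_N(E)$ signatures.

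(c) Take $N=3D$ and the least $t$ allowed in (b). By Proposition 2(c) and Theorem 3, every competing space has redundancy at least $\Phi_N(E)$ on $E$. The minimality of $t$ gives

$$\frac{2^{t-1}}t\le\binom{t-1}{\lfloor (t-1)/2\rfloor}<3n^2N^2.$$

Thus $t=O(\log D)$, and (a) gives at most $3t^2n^5N^2$ neighbors. □

## 6. Tiered Partially Directed Graphs

The configurations of $\mathcal S_t$ are not given as graphs, and our bound on their neighborhoods exceeds $O(n^2)$. A second construction keeps both of these features of RPDAGs, with a weaker guarantee of optimality.

**Definition 5 (tiered PDAG)** *For an integer $t\ge1$, the tier of $y$ in $H$ is $\tau_H(y)=\lfloor|Pa_H(y)|/t\rfloor$. A $t$-tiered configuration consists of all the members of a class with a given function $\tau$. Its PDAG has their common skeleton, with an arc wherever they all agree and a link elsewhere.*

**Theorem 6**

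*(a) A $t$-tiered configuration consists of exactly those members of its class that contain all the arcs of its PDAG.*

*(b) Its width is at most $(t+1)2^{t-2}n$.*

*(c) A class with at most $k$ parents per node has at most $\lceil(k+1)/t\rceil^n$ such configurations.*

*(d) Every class $E$ has at most $66^n\rho_{4^tn}(E)$ such configurations.*

**Proof:** Let $X\subseteq E$ be a $t$-tiered configuration, and let $G$ be its PDAG. We first show that *every direct sequence between two members of $X$ stays in $X$*.

Let $\pi$ be a topological numbering of the first DAG. Each step reverses an arc $x\to y$ with $\pi(x)<\pi(y)$, and exchanges the tiers $\tau(x)\le\tau(y)$. The sum $\sum_v\pi(v)\tau(v)$ therefore never increases, and it decreases whenever $\tau$ changes. Its first and last values are equal, so $\tau$ never changes.

(a) Let $H''\in E\setminus X$, and take a direct sequence from a member of $X$ to $H''$. Suppose that the first step leaving $X$ reverses $x\to y$ and produces $H_1$. Then $H''$ contains $y\to x$.

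If some $H'\in X$ also contained $y\to x$, this step followed by a direct sequence from $H_1$ to $H'$ would be a direct sequence that leaves $X$ and returns. This is impossible. Hence $x\to y$ is an arc of $G$ that $H''$ lacks.

(b) We claim that the endpoints of a link $x$—$y$ have the same tier and the same parents in $G$. Some direct sequence within $X$ reverses this edge. Thus $\tau(x)=\tau(y)$, and each of its two orientations is covered in some member of $X$.

Choose $H\in X$ in which $x\to y$ is covered, and let $z\in Pa_G(x)$. Then $z\to y$ is in $H$. Suppose that some $H'\in X$ contains $y\to z$.

Let $A$ consist of $y$ and its ancestors in $H$. No arc of $H$ enters $A$. Replacing the induced subgraph $H[A]$ by any equivalent DAG on $A$ therefore preserves acyclicity, the skeleton and the v-structures. In particular, replacing it by $H'[A]$ gives a DAG $H^*\in E$. This DAG contains all the arcs of $G$, so $H^*\in X$ by (a).

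In $H[A]$, the node $y$ has no child. The only child of $x$ is $y$, because any other would lie on a directed path to $Pa_H(y)\setminus\{x\}=Pa_H(x)$. Exchanging the names $x$ and $y$ in $H[A]$ thus just reverses the covered arc. It follows that this exchange preserves the equivalence class of $H[A]$.

Apply the exchange to the arcs of $H^*$ inside $A$. We obtain a member of $E$ in which $x$ and $y$ have exchanged their numbers of parents, while the other nodes have kept theirs. Since $\tau(x)=\tau(y)$, this DAG belongs to $X$. But it contains $x\to z$, contradicting $z\in Pa_G(x)$. Hence $z\in Pa_G(y)$, and the claim follows by symmetry.

Now let $W$ be a connected component of the graph of links. Its nodes have a common tier $j$ and a common parent set $P_W$ in $G$. In particular, no arc of $G$ joins two of them. In any $H\in X$, a topologically first node of $W$ has parent set $P_W$, so $|P_W|\ge jt$. Every node of $W$ consequently has at most $t-1$ parents through links.

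These parents are pairwise adjacent, since the arcs of v-structures are arcs of $G$. A local pair of $X$ is therefore determined by a clique of links with one marked node. In a fixed $H\in X$, each such clique consists of its last node and some of that node's parents through links. The width is thus at most

$$n\sum_{i=0}^{t-1}\binom{t-1}{i}(i+1)=(t+1)2^{t-2}n.$$

(c) Each node has at most $\lceil(k+1)/t\rceil$ possible tiers.

(d) Let $\Psi=\max_\mu\prod_{i:\,b_i>t}(b_i/t)^{b_i}$. In $E_\mu$, the numbers of parents of the nodes in $B_i$ range over $b_i$ consecutive integers, which meet at most $3\max(1,b_i/t)$ tiers. By Proposition 3(c), $E$ has at most $6^n\Psi$ tiered configurations.

Take a maximizing matching, and let $m$ be the total size of its buckets with $b_i>t$. If $m=0$, then $\Psi=1$ and we are done. Otherwise, apply Proposition 5 to these buckets with $\ell=t$ and $N=4^tn$. Using $b!\ge(b/e)^b$ and $(n/m)^m\le e^{n-m}$, we obtain

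$$\rho_{4^tn}(E)\ge\frac{\Psi}{e^m4^m(n/m)^{m/t}}\ge\frac{\Psi}{(4e)^n}.$$

Finally, $24e<66$. □

For $K\ge1$, take $t=\lfloor\frac12\log4K\rfloor$. Then $(t+1)2^{t-2}\le4^{t-1}\le K$, so by Proposition 2(c) the tiered space is lossless with at most $Kn^2$ neighbors per configuration. Theorems 4(b) and 6(c), together with the trivial lower bound 1, give the following result.

**Corollary 1** *Let $K\ge1$, and let $k+1$ be a proper divisor of $n$. Among lossless spaces with at most $Kn^2$ neighbors per configuration, the least possible worst-case redundancy over classes with at most $k$ parents per node is $(\Theta(1+k/\log4K))^n$. The implied constants are absolute.*

### 6.1 Comparison with Other Approaches

For $t=1$, tiered PDAGs are DAGs, and for $t\ge n$ they are completed PDAGs. For $t=2$, each tiered configuration is a union of RPDAG configurations, because the extensions of an RPDAG differ only at nodes with at most one parent. The width is still at most $3n$. The redundancy of the complete class, however, falls from $n!/2$ to $n!/2^{\lfloor n/2\rfloor}$.

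On the class of complete DAGs, our problem amounts to covering all linear orders by small set systems. Koivisto and Parviainen (2010) used bucket orders for this purpose, and Johnson et al. (2015) conjectured that the corresponding towers of cubes are extremal. Ameli, Nederlof and Wang (2026) and Dallant and Kozma (2026) disproved the conjecture. Andoni, Dallant, Kozma and Yu (2026) characterized the exponential rate of $\varphi_N(b)$ when $\log N$ is proportional to $b$.

These works concern a single bucket. Theorem 3 shows that their extremal function governs every equivalence class. Three of our tools come from this literature: cutting an order into pieces, counting orders through selected initial segments, and covering by random relabelings (see Dallant & Kozma, 2026, Lemma 3.12).

Proposition 3 is related to the Clique-Picking algorithm of Wienöbst, Bannach and Liśkiewicz (2021), which counts the members of a class by recursively choosing and ordering cliques. Here a single matching replaces the recursion. Imsets of cyclic graphs, which appear in Proposition 1, have also been studied by Johnson and Semnani (2025).

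## 7. Concluding Remarks

RPDAGs can be improved by an exponential factor on some classes while keeping the same bound on the width. Further improvement is expensive: in the worst case, multiplying the quadratic neighborhood by $K$ reduces the redundancy by only a factor $O(\log 4K)$ per node. For an individual class, the unavoidable redundancy is governed by the heaviest matching between the positive and negative parts of its imset.

These results concern the sizes of search spaces and neighborhoods. They make no claim about the quality of local optima, or about how many duplicate configurations a particular search visits. We have also not bounded the time needed to update a tiered PDAG. It remains open whether the squaring in Theorem 5 can be avoided by an efficient construction, and whether its guarantee can be achieved with configurations that are PDAGs.
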